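# Uniformly Small Bias Forces Concentration: The Sharp Bounded Differences Threshold for Lipschitz Message Passing GNNs on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordonnier, Keriven, Tremblay and Vaiter define the continuous limit of a message passing GNN through the expectation of its aggregation, which converges at some rate $a_n$. They prove convergence on dense random graphs when the bounded differences satisfy $D_n=o(1/\sqrt{n\ln n})$. We determine how far this condition can be relaxed for Lipschitz aggregations on compact feature sets whose rate $a_n$ is uniform over the law of the neighbors. If $\ln(1/a_n)$ is doubling and sublinear, convergence is guaranteed if and only if $nD_n^2=o(\ln(1/a_n))$. For polynomial $a_n$ the threshold is thus $\sqrt{\ln n/n}$. Below the threshold, the aggregation converges on all inputs, random or not. On block models, when $n^{-1/2}\ge D_n\gg 1/n$ and $a_n\ll D_n\sqrt n$ are powers of $n$, the exact worst-case rate is $D_n\sqrt{n/\ln n}$. If the bias is controlled only on the model at hand, the original bound cannot be improved.

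## 1. MOTIVATIONS

On a large random graph, a message passing GNN (MPGNN) is expected to behave like a continuous network acting on the latent space. This was first proved for convolutions and normalized means [4, 5, 6]. Cordonnier, Keriven, Tremblay and Vaiter [1, 2] treat a generic aggregation. They define its continuous counterpart as the limit of its expectation, and bound the maximal error over the nodes by

$$\mathrm{MAE}\lesssim D_n\sqrt{n\ln n}+a_n . \tag{1}$$

Here $D_n$ bounds the effect of a single neighbor and $a_n$ is the bias. Keriven and Viegas [3] follow the same scheme, allowing bounded differences after a transformation.

In (1), fluctuation and bias are estimated separately. However, the definition in [1] asks the expectation to converge for every latent distribution, and uniformly in the receiving node. We show that such a requirement also restricts the fluctuation. Indeed, a slow oscillation of the aggregation shows up in the expectation under some distribution, while a fast oscillation needs large bounded differences.

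For Lipschitz aggregations whose bias is uniform over the law of the neighbors and has a regular rate, this gives the exact threshold

$$nD_n^2=o\big(\ln(1/a_n)\big).$$

We prove sufficiency on all measurable models, and necessity by an explicit aggregation on a model with two blocks. Uniformity of the bias is essential: without it, (1) is attained. For aggregations that pool scalar messages, uniformity follows from the definition in [1] applied to one particular kernel.

The sufficiency result is a Tauberian theorem. Its ancestor is the theorem of Hardy and Littlewood that a Borel summable series with terms $O(n^{-1/2})$ converges. Smoothing by a band-limited kernel is the classical route to remainder estimates in that theory [7]. Our Lemma 5.1 can also be read as a stable form of Halmos' theorem that a symmetric statistic with mean zero under every law vanishes [8]. The scale $1/\sqrt{n\ln(1/a)}$ occurs in the transposed problem of learning binomial mixtures [9], and the three lines theorem is used for a statistical inversion in [10]. Finally, Levin, Ma, Díaz and Villar [11] obtain convergence on arbitrary inputs for networks that are compatible across sizes and continuous on a limit space. Here the aggregations at different sizes are related only through their expectations.

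## 2. MPGNN

A *model* consists of a probability space $(\mathcal X,P)$, a symmetric measurable kernel $W:\mathcal X^2\to I$ with $I\subset[0,1]$ compact, and a measurable input $f:\mathcal X\to K_0$. We draw $X_0,\dots,X_n$ i.i.d. from $P$ and set $w_{ij}=W(X_i,X_j)$, so that each node has $n$ neighbors. A *block model* is one with $\mathcal X$ finite.

The features at layer $l$ lie in a compact cube $K_l\subset\mathbb R^{d_l}$. Starting from $z_i^{(0)}=f(X_i)$, a network with $L$ layers computes

$$z_i^{(l)}=F_n^{(l)}\Big(z_i^{(l-1)},\big(z_j^{(l-1)},w_{ij}\big)_{j\ne i}\Big)\in K_l ,$$

where $F_n^{(l)}$ is symmetric in the $n$ neighbors. When discussing one layer we drop $l$, and write $K=K_{l-1}$ and $S=K\times I$. Unmarked norms are sup norms. We assume the following for all layers and all $n$.

**(A1) Regularity.** For some $\Lambda$ independent of $n$, and all $z,z'\in K$ and $y,y'\in S^n$,
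$$\|F_n(z,y)-F_n(z',y')\|\le\Lambda\big(\|z-z'\|+\max_j\|y_j-y'_j\|\big).$$

**(A2) Bounded differences.** Changing one $y_j$ changes $F_n(z,y)$ by at most $D_n$.

Condition (A1) is our version of the Lipschitz-type regularity required in [1, 2]. A layer is a *pooling layer* if $K=I=[0,1]$ and
$$F_n\big(z,(z_j,w_j)_j\big)=\textstyle\bigoplus_n(w_1z_1,\dots,w_nz_n)$$
for some continuous symmetric function $\bigoplus_n$ on $[0,1]^n$.

## 3. CONTINUOUS MPGNN

Let $\mathcal P(S)$ be the set of laws on $S$, with the weak topology. We write $\mathbb E_Q$ for the expectation over an i.i.d. sample $Y$ from $Q$, and $\widehat Q_y$ for the empirical law of $y\in S^n$.

**(A3) Uniform bias.** There are a map $\mathcal F$ and a nonincreasing sequence $a_n\to0$ in $(0,1)$ such that
$$\|\mathbb E_QF_n(z,Y)-\mathcal F(z,Q)\|\le a_n\qquad\text{for all }z\in K,\ Q\in\mathcal P(S).$$

The map $\mathcal F$ is a uniform limit of continuous maps on the compact space $K\times\mathcal P(S)$, so it is uniformly continuous. The continuous network is given by $f^{(0)}=f$ and
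$$f^{(l)}(x)=\mathcal F^{(l)}\big(f^{(l-1)}(x),Q^{(l)}_x\big),$$
where $Q_x^{(l)}$ is the law of $\big(f^{(l-1)}(X),W(x,X)\big)$ for $X\sim P$.

Condition (A3) is [1, Definition 4.1] with a rate that does not depend on the model. For pooling layers, this independence is automatic once the definition is imposed for all kernels. In fact a single kernel is enough.

**Proposition 3.1.** *There is a symmetric measurable kernel $W^*$ on $[0,1]$, equipped with the Lebesgue measure, with the following property. Consider a pooling layer and the input $f\equiv1$. If*
$$x\mapsto \mathbb E\textstyle\bigoplus_n\big(W^*(x,X_1),\dots,W^*(x,X_n)\big)$$
*converges in $L^\infty$ at rate $a_n$, then (A3) holds with the same $a_n$.*

**Examples.** Condition (A3) holds for the convolution and for standard deviation pooling. It holds for degree normalized and attention means when their coefficients are bounded above and away from zero. It fails for the maximum, whose limit is not weakly continuous, and we make no claim about that case.

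## 4. CONVERGENCE ON DENSE RANDOM GRAPHS

As in [1], we measure the error by
$$\mathrm{MAE}=\max_i\|z_i^{(L)}-f^{(L)}(X_i)\|.$$
Put $b_n=\ln(1/a_n)$. We call $(a_n)$ *regular* if $b_n=o(n)$ and $\sup_n b_{2n}/b_n<\infty$. This covers logarithmic rates, polynomial rates, and $\exp(-n^\gamma)$ for $0<\gamma<1$.

**Theorem 4.1.** *Assume (A1)–(A3) and one of the following:*

1. *$(a_n)$ is regular and $nD_n^2=o(\ln(1/a_n))$;*
2. *$D_n=O(n^{-1/2})$.*

*Then every layer satisfies*
$$e_n:=\sup_{z\in K,\ y\in S^n}\big\|F_n(z,y)-\mathcal F(z,\widehat Q_y)\big\|\longrightarrow0. \tag{2}$$
*Moreover, for every model and every $\varepsilon>0$, there are $c,C>0$ such that $\mathbb P(\mathrm{MAE}>\varepsilon)\le Ce^{-cn}$ for all $n$.*

The hypothesis (A3) concerns only averages over i.i.d. samples, yet (2) holds for every input. Independence of the nodes can therefore be dropped.

**Corollary 4.1.1.** *Under the assumptions of Theorem 4.1, let $\mathcal X$ be a compact metric space and let $W$ and $f$ be continuous. Then $\mathrm{MAE}\to0$ for any sequence of configurations of latent positions whose empirical laws converge weakly to $P$.*

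The next result is the matching lower bound. The *two-block model* is $\mathcal X=\{0,1\}$ with $P$ uniform, $W\equiv1$ and $f(x)=x$.

**Theorem 4.2.** *Let $D_n>0$, and let $a_n\in(0,1)$ decrease to $0$ with $\ln(1/a_n)=o(n)$. There is a pooling layer with values in $[-1,1]^2$ that satisfies (A1) with $\Lambda=1$, and (A2), (A3) with these sequences, such that on the two-block model*
$$\mathrm{MAE}\ge10^{-3}\min\left\{1,\ D_n\sqrt{\frac{n}{\ln(1/a_n)}}\right\}$$
*with probability tending to $1$.*

Together, the two theorems give the threshold.

**Corollary 4.2.1.** *Fix $D_n>0$ and a regular $(a_n)$. The MAE tends to $0$ in probability, for all networks satisfying (A1)–(A3) and all models, if and only if $nD_n^2=o(\ln(1/a_n))$.*

For $a_n=n^{-\alpha}$, the condition $D_n=o(1/\sqrt{n\ln n})$ of [1] becomes $D_n=o(\sqrt{\ln n/n})$. For $a_n=\exp(-n^\gamma)$ it becomes $D_n=o(n^{(\gamma-1)/2})$.

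On block models we also obtain the rate.

**Theorem 4.3.** *Assume (A1)–(A3) with $D_n=O(n^{-\delta})$ and $a_n=O(n^{-\alpha})$, where $\frac12\le\delta<1$ and $\alpha>\delta-\frac12$. On any block model there is a constant $C$ such that, for large $n$ and with probability at least $1-1/n$,*
$$\mathrm{MAE}\le C\,\frac{n^{1/2-\delta}}{\sqrt{\ln n}} .$$
*By Theorem 4.2, this order is attained.*

This is smaller than (1) by a factor $\ln n$. Removing the factor $\sqrt{\ln n}$ of (1) is routine when there are finitely many blocks. The further division by $\sqrt{\ln n}$ comes from (A3). For general models we determine the threshold but not the rate.

Finally, suppose that the bias is controlled only on the model at hand. Then neither (1) nor the resulting threshold can be improved.

**Proposition 4.4.** *There is a model with the following property. For any $D_n\in[2/n,1]$ (for $n\geq 4$), some pooling layer satisfying (A1) and (A2) has expectation exactly $1/2$ at every latent position and for every $n$, and yet*
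$$\max_i|z_i^{(1)}-1/2|\ge c\min\{1,D_n\sqrt{n\ln n}\}$$
*with probability tending to $1$. Here $c>0$ is an absolute constant.*

## 5. PROOFS

### 5.1. A Tauberian inequality

Constants $c_k,C_k>0$ depend only on $k$ and may change from line to line.

**Lemma 5.1.** *Let $k\ge2$, and let $G:\{1,\dots,k\}^n\to\mathbb R$ be symmetric with bounded differences $D$. Suppose that $|\mathbb E_QG|\le a$ for every law $Q$ on $\{1,\dots,k\}$. Then for all $b\in[1,n]$,*
$$\|G\|_\infty\le C_k\big(D\sqrt{n/b}+e^{65b}a\big).$$

*Proof.* A Dirac law gives $|G(1,\dots,1)|\le a$, hence $\|G\|_\infty\le a+nD$. This settles the case $n<4k^4$, so assume $n\ge4k^4$.

Choose $y$ with $|G(y)|=\|G\|_\infty$. Let $\nu_1,\dots,\nu_k$ be its letter counts, relabeled so that $\nu_k\ge n/k$. Let $Y$ be an i.i.d. sample from $Q=\nu/n$, with letter counts $N_1,\dots,N_k$. Put
$$U=(N_j-\nu_j)_{j<k}\in\mathbb Z^{k-1}.$$
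After a permutation, $Y$ and $y$ differ in $\frac12\sum_{j\le k}|N_j-\nu_j|\le\|U\|_1$ places. Therefore
$$|G(Y)-G(y)|\le D\|U\|_1. \tag{3}$$

*Step 1: low frequencies are small.* Fix $t\in\mathbb R^{k-1}$, and set $t_k=0$ and $v=n\|t\|^2/2$. We have $\langle t,U\rangle=\sum_{p=1}^n(t_{Y_p}-\mathbb Et_{Y_p})$. Hoeffding's lemma then gives $\mathbb Ee^{s\langle t,U\rangle}\le e^{vs^2}$ for real $s$. Consider the entire function
$$\varphi(\zeta)=e^{-v\zeta^2}\,\mathbb E\big[G(Y)e^{\zeta\langle t,U\rangle}\big].$$
For real $s,\tau$ it satisfies $|\varphi(s+\mathrm i\tau)|\le\|G\|_\infty e^{v\tau^2}$.

Tilting by $e^{s\langle t,U\rangle}$ turns $Y$ into an i.i.d. sample from the law $Q_s(j)\propto Q(j)e^{st_j}$. Hence on the real axis
$$|\varphi(s)|=e^{-vs^2}\,\mathbb E e^{s\langle t,U\rangle}\,|\mathbb E_{Q_s}G|\le a.$$
Hadamard's three lines theorem on the strip $0\le\operatorname{Im}\zeta\le2$ gives $|\varphi(\mathrm i)|\le e^{2v}\sqrt{a\|G\|_\infty}$. Equivalently,
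$$\big|\mathbb E\big[G(Y)e^{\mathrm i\langle t,U\rangle}\big]\big|\le e^{v}\sqrt{a\|G\|_\infty}. \tag{4}$$

Let $h=\lfloor\sqrt{n/b}\rfloor\ge\frac12\sqrt{n/b}$. With $\operatorname{sinc}x=(\sin x)/x$, define
$$\Psi(u)=\prod_{j<k}\operatorname{sinc}^4(u_j/h)\ge0.$$
This is the characteristic function of a random vector whose coordinates are independent sums of four independent uniform variables on $[-1/h,1/h]$. It is thus an average of exponentials $e^{\mathrm i\langle t,u\rangle}$ with $\|t\|\le4/h$. For such $t$ we have $v\le 8n/h^2\le32b$, so (4) yields
$$\big|\mathbb E[G(Y)\Psi(U)]\big|\le e^{32b}\sqrt{a\|G\|_\infty}. \tag{5}$$

*Step 2: $\Psi$ localizes at scale $h$.* We claim that
$$\mathbb E[\Psi(U)\|U\|_1]\le C_kh\,\mathbb E\Psi(U),\qquad \mathbb E\Psi(U)\ge c_kb^{-k/2}. \tag{6}$$

Put $p_0=\mathbb P(U=0)$ and $u_k=-\sum_{j<k}u_j$. The multinomial formula gives
$$\mathbb P(U=u)=p_0\prod_{j=1}^k\pi_j(u_j),\qquad \pi_j(x)=\frac{\nu_j^{\,x}\,\nu_j!}{(\nu_j+x)!},$$
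with the conventions $0^0=1$ and $\pi_j(x)=0$ for $x<-\nu_j$. Comparing consecutive values shows that $\pi_j(0)=1$ and that $\pi_j$ is nonincreasing as one moves away from $0$ in either direction.

Let $Z_j=\sum_{|x|\le h}\pi_j(x)$ and $Z=\prod_{j<k}Z_j$. By monotonicity, for each integer $r\ge1$,
$$\sum_{rh<|x|\le(r+1)h}\pi_j(x)\le Z_j. \tag{7}$$
It follows that
$$\sum_x\pi_j(x)\operatorname{sinc}^4(x/h)\Big(1+\frac{|x|}h\Big)\le Z_j\Big(2+\sum_{r\ge1}\frac{r+2}{r^4}\Big)\le6Z_j .$$
Using $\pi_k\le1$ and $\|u\|_1/h\le\prod_{j<k}(1+|u_j|/h)$, we obtain
$$\mathbb E[\Psi(U)\|U\|_1]\le6^{k-1}h\,p_0Z. \tag{8}$$

Next, $\pi_k(x)\ge e^{-x^2/\nu_k}$ whenever $|x|\le\nu_k/2$. This follows by writing $\pi_k(x)$ as a product of $|x|$ factors and using $(1+s)^{-1}\ge e^{-s}$ and $1-s\ge e^{-2s}$ on $[0,\frac12]$. If $\|u\|\le h$, then $|u_k|\le k\sqrt n\le\nu_k/2$. So $\pi_k(u_k)\ge e^{-k^3}$, and also $\Psi(u)\ge(\sin1)^{4(k-1)}$. Hence
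$$\mathbb E\Psi(U)\ge c_kp_0Z. \tag{9}$$
Together, (8) and (9) give the first part of (6).

For the second part, $\mathbb E\|U\|_2^2\le n$ implies $\mathbb P(\|U\|\le2\sqrt n)\ge\frac34$. Take $r=\lceil2\sqrt n/h\rceil\le5\sqrt b$. By (7) and $\pi_k\le 1$,
$$\tfrac34\le\mathbb P(\|U\|\le rh)\le r^{k-1}p_0Z.$$
With (9), this completes the proof of (6).

*Step 3: conclusion.* By (3),
$$\|G\|_\infty\,\mathbb E\Psi(U)\le\big|\mathbb E[G(Y)\Psi(U)]\big|+D\,\mathbb E[\Psi(U)\|U\|_1].$$
Inserting (5) and (6) gives
$$\|G\|_\infty\le C_kDh+C_kb^{k/2}e^{32b}\sqrt{a\|G\|_\infty}.$$
The last term is at most $\frac12\|G\|_\infty+\frac12C_k^2b^ke^{64b}a$, and $b^k\le k!\,e^b$. The lemma follows. ∎

We apply the lemma to compare the aggregation at two sizes. For $m\le n$, let $F_{n,m}(z,y)$ be the average of $F_m(z,y_J)$ over all subsets $J\subset\{1,\dots,n\}$ of size $m$. This function is symmetric and has bounded differences $\frac mnD_m$. It also satisfies $\mathbb E_QF_{n,m}=\mathbb E_QF_m$ for every $Q$.

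By (A3), each coordinate of $F_n-F_{n,m}$ therefore has expectation at most $2a_m$ in absolute value, under every law. Restrict it to any $k$ points of $S$ and apply Lemma 5.1. We find that for all $z$, all $b\in[1,n]$, and all $y\in S^n$ taking at most $k$ distinct values,
$$\|F_n(z,y)-F_{n,m}(z,y)\|\le C_k\Big[\Big(D_n+\frac mnD_m\Big)\sqrt{\frac nb}+e^{65b}a_m\Big]. \tag{10}$$

### 5.2. Proof of Theorem 4.1 and Corollary 4.1.1

We use the following result of Diaconis and Freedman [12, Theorem 4]. If an urn contains $n$ balls of at most $k$ colors, the laws of $m$ draws with and without replacement are within total variation distance $2km/n$.

*Proof of (2).* Let $R$ bound the norm of the outputs. Fix $\varepsilon>0$ and an $\varepsilon$-net of $S$ with $k$ points. Given $y\in S^n$, round its entries to the net to obtain $y'$.

By (A1), $\|F_n(z,y)-F_n(z,y')\|\le\Lambda\varepsilon$. Samples of any size from $\widehat Q_y$ and $\widehat Q_{y'}$ can be coupled to be entrywise $\varepsilon$-close. Letting the sample size tend to infinity gives
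$$\|\mathcal F(z,\widehat Q_y)-\mathcal F(z,\widehat Q_{y'})\|\le\Lambda\varepsilon.$$

Now $F_{n,m}(z,y')$ is the expectation of $F_m$ over $m$ draws without replacement from $y'$. With replacement, that expectation is within $a_m$ of $\mathcal F(z,\widehat Q_{y'})$, by (A3). Combining these facts with (10),
$$e_n\le2\Lambda\varepsilon+\frac{4Rkm}n+a_m+C_k\Big[\Big(D_n+\frac mnD_m\Big)\sqrt{\frac nb}+e^{65b}a_m\Big]. \tag{11}$$

Fix $\eta\in(0,1)$ and take $m=\lceil\eta n\rceil$.

In case 1, take $b=b_m/130$, which lies in $[1,n]$ for large $n$. The bracket in (11) is then at most
$$\sqrt{130}\,\Big(D_n\sqrt{n/b_m}+D_m\sqrt{m/b_m}\Big)+\sqrt{a_m}.$$
Regularity gives $b_n=O(b_m)$ for fixed $\eta$, so this tends to $0$.

In case 2, keep $b$ fixed. The upper limit of the bracket is at most $C/\sqrt b$, with $C$ independent of $b$. Then let $b\to\infty$.

In both cases $\limsup e_n\le2\Lambda\varepsilon+4Rk\eta$. Letting first $\eta\to0$ and then $\varepsilon\to0$ proves (2).

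*The network.* Put
$$\Delta_l=\max_i\|z_i^{(l)}-f^{(l)}(X_i)\|,\qquad y^{i}=\big(f^{(l-1)}(X_j),w_{ij}\big)_{j\ne i}.$$
Then $\Delta_0=0$, and (A1) gives
$$\Delta_l\le2\Lambda\Delta_{l-1}+\max_i\big\|F_n^{(l)}\big(f^{(l-1)}(X_i),y^i\big)-f^{(l)}(X_i)\big\|. \tag{12}$$
The last term is at most $e_n+T_l$, where
$$T_l=\max_i\big\|\mathcal F^{(l)}\big(f^{(l-1)}(X_i),\widehat Q_{y^i}\big)-\mathcal F^{(l)}\big(f^{(l-1)}(X_i),Q^{(l)}_{X_i}\big)\big\|.$$

Fix $\varepsilon>0$. By uniform continuity of $\mathcal F^{(l)}$, there are $\eta>0$ and continuous functions $\phi_1,\dots,\phi_r:S\to[0,1]$ such that $T_l\le\varepsilon$ whenever
$$\Big|\int\phi_p\,d\widehat Q_{y^i}-\int\phi_p\,dQ^{(l)}_{X_i}\Big|\le\eta\qquad\text{for all }i,p. \tag{13}$$
Given $X_i$, the entries of $y^i$ are i.i.d. with law $Q^{(l)}_{X_i}$. By Hoeffding's inequality, (13) fails with probability at most $2r(n+1)e^{-2n\eta^2}$. Iterating (12) over the $L$ layers proves the theorem.

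For the corollary, each $f^{(l)}$ is continuous, by induction on $l$. The function $(x,x')\mapsto\phi_p(f^{(l-1)}(x'),W(x,x'))$ is then uniformly continuous on $\mathcal X^2$. So its empirical averages in $x'$ converge uniformly in $x$ to its integrals against $P$. Omitting node $i$ changes an average by $O(1/n)$. Hence (13) holds for all large $n$, and we conclude in the same way. ∎

### 5.3. Proof of Theorem 4.2

Identify $\mathbb R^2$ with $\mathbb C$. Let $\beta=512\,b_n$. We set $F_n=0$ for the finitely many $n$ for which $n\ge64$ or $1\le\beta\le n$ fails. For the other $n$, define
$$\theta=\sqrt{\beta/n}\le1,\qquad\sigma=n/\sqrt\beta,\qquad g(x)=\exp\Big(\mathrm i\theta x-\frac{(x-n/2)^2}{2\sigma^2}\Big).$$
Then $|g|\le1$ and $|g'|\le\theta+1/\sigma\le2\theta$. We first show that binomial averages barely see $g$.

**Lemma 5.2.** *If $7n/8\le n'\le n$, $q\in[0,1]$ and $B\sim\mathrm{Bin}(n',q)$, then $|\mathbb Eg(B)|\le3e^{-\beta/512}$.*

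*Proof.* Suppose first that $q\in[\frac14,\frac34]$. Write $g(x)=\mathbb E\,e^{\mathrm i\theta x+\mathrm iT(x-n/2)}$ with $T\sim\mathcal N(0,\sigma^{-2})$. Then
$$|\mathbb Eg(B)|\le\mathbb E\Big(1-4q(1-q)\sin^2\frac{\theta+T}2\Big)^{n'/2}.$$
Since $\theta\sigma=\sqrt n$, the event $|T|>\theta/2$ has probability at most $2e^{-n/8}$. Outside this event the sine is at least $\theta/(2\pi)$, so the integrand is at most $\exp(-21\beta/(256\pi^2))\le e^{-\beta/512}$.

Suppose now that $q\notin[\frac14,\frac34]$. Then $|n'q-n/2|\ge5n/32$. By Hoeffding's inequality, $|B-n'q|\le n/32$ except with probability $2e^{-n/512}$. On that event $|B-n/2|\ge n/8$, so $|g(B)|\le e^{-\beta/128}$.

In both cases the claim follows from $\beta\le n$. ∎

We must turn $g$ into a function of real messages without losing this cancellation, and with a Lipschitz constant independent of $n$. For $y\in[0,1]^n$ and $0<r<\frac12$, put
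$$B_r=\#\{j:y_j>\tfrac12+r\},\qquad J_r=\#\{j:|y_j-\tfrac12|\le r\}.$$
Define
$$M_n(y)=\int_0^{1/2}\Phi(B_r,J_r)\,dr,\qquad\Phi(B,J)=g(B)\,(1-\theta J)_+ .$$
The function $M_n$ is symmetric. Changing $B$ and $J$ by at most one each changes $\Phi$ by at most $3\theta$.

*Bounded differences.* By the last observation, $M_n$ has bounded differences $3\theta/2$.

*Regularity.* Moving one $y_j$ by $s$ alters the integrand on a set of measure at most $|s|$. So $M_n$ is Lipschitz, and it suffices to bound its gradient almost everywhere.

Suppose that the numbers $r_j=|y_j-\frac12|$ are distinct and lie in $(0,\frac12)$. Up to sign, $\partial M_n/\partial y_j$ is the jump of $r\mapsto\Phi(B_r,J_r)$ at $r_j$. Each jump has modulus at most $3\theta$. Moreover $J_r$ increases by one at each $r_j$, and $\Phi$ vanishes once $J_r\ge1/\theta$. So at most $\lceil1/\theta\rceil\le2/\theta$ jumps are nonzero. Therefore $\sum_j|\partial M_n/\partial y_j|\le6$, and $M_n$ is $6$-Lipschitz for the sup norm.

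*Bias.* Let the $y_j$ be i.i.d. from any law on $[0,1]$, and fix $r$. Given $J_r=J$, the count $B_r$ is binomial with $n-J$ trials. Only the values $J<1/\theta\le\sqrt n\le n/8$ contribute. Lemma 5.2 thus gives $|\mathbb EM_n|\le\frac32e^{-\beta/512}=\frac32a_n$.

Now set $\varepsilon_n=\min\{1,D_n/\theta\}$ and
$$F_n\big(z,(z_j,w_j)_j\big)=\frac{\varepsilon_n}{12}\,M_n(w_1z_1,\dots,w_nz_n).$$
The product $(z,w)\mapsto wz$ is $2$-Lipschitz on $[0,1]^2$. The three estimates above therefore give (A1) with $\Lambda=1$, (A2), and (A3) with $\mathcal F=0$.

On the two-block model all messages lie in $\{0,1\}$. Hence $J_r=0$ for all $r<\frac12$, and node $0$ outputs $\varepsilon_ng(N)/24$ with $N\sim\mathrm{Bin}(n,\frac12)$. Since $\beta=o(n)$,
$$|g(N)|=\exp\big(-\tfrac\beta2(N/n-\tfrac12)^2\big)\longrightarrow1\quad\text{in probability}.$$
The sup norm on $\mathbb R^2$ is at least the modulus divided by $\sqrt2$, and $f^{(1)}=0$. Thus
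$$\mathrm{MAE}\ge\frac{\varepsilon_n|g(N)|}{24\sqrt2}\ge\frac{|g(N)|}{768}\min\big\{1,D_n\sqrt{n/b_n}\big\}.$$
This proves the theorem. ∎

### 5.4. Proof of Theorem 4.3

Let $k=\max\{2,|\mathcal X|\}$. Choose $\gamma\in(0,1)$ such that $\kappa:=\gamma\alpha-(\delta-\frac12)>0$. Take
$$m=\lceil n^\gamma\rceil,\qquad b=\frac{\kappa\ln n}{130},\qquad\rho_n=\frac{n^{1/2-\delta}}{\sqrt{\ln n}}.$$
Then $\frac mnD_m=O(n^{-\delta})$ and $e^{65b}a_m=O(n^{1/2-\delta-\kappa/2})=o(\rho_n)$.

Each vector $y^i$ in (12) takes at most $k$ distinct values. By (10), replacing $F_n$ by $F_{n,m}$ in (12) therefore costs $O(\rho_n)$, deterministically.

Given $X_i$, the expectation of $F_{n,m}(f^{(l-1)}(X_i),y^i)$ is within $a_m=o(\rho_n)$ of $f^{(l)}(X_i)$. Since $F_{n,m}$ has bounded differences $\frac mnD_m$, McDiarmid's inequality shows that each coordinate lies within
$$mD_m\sqrt{2\ln n/n}=O\big(n^{\gamma(1-\delta)-1/2}\sqrt{\ln n}\big)=o(\rho_n)$$
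of its expectation, except with probability $2n^{-4}$. The last equality uses $\gamma<1$ and $\delta<1$. A union bound over nodes, layers and coordinates, followed by (12), finishes the proof. ∎

### 5.5. Proofs of Propositions 3.1 and 4.4

*Proof of Proposition 3.1.* Let $(Q_r)_{r\ge1}$ list a countable dense subset of $\mathcal P([0,1])$, with each element repeated infinitely often. Let $q_r$ be the quantile function of $Q_r$, and let $I_r=[1-2^{1-r},1-2^{-r})$. Define
$$W^*(x,x')=W^*(x',x)=q_r(x')\qquad\text{for }x\in I_r,\ x'\in I_s,\ s<r,$$
and $W^*=0$ elsewhere.

For $x\in I_r$, the function $W^*(x,\cdot)$ equals $q_r$ outside a set of measure $2^{1-r}$. Each $I_r$ has positive measure, so the hypothesis gives, for fixed $n$ and $m$,
$$\big\|\mathbb E_{Q_r}\textstyle\bigoplus_n-\mathbb E_{Q_r}\bigoplus_m\big\|\le a_n+a_m+O(2^{-r}).$$
Let $r\to\infty$ along the repetitions of one law, and then use density and continuity. We obtain $\|\mathbb E_Q\bigoplus_n-\mathbb E_Q\bigoplus_m\|\le a_n+a_m$ for every law $Q$ on $[0,1]$. These expectations are thus uniformly Cauchy, and letting $m\to\infty$ gives (A3). ∎

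*Proof of Proposition 4.4.* Let $\mathcal X=[0,1]^2$ with the Lebesgue measure, and let $f\equiv1$. For $x=(s,t)$, put $\kappa(x)=\lfloor1/s\rfloor$ (and $\kappa(x)=1$ if $s=0$), and let $\xi_r(x)$ be the $r$-th binary digit of $t$. Define
$$W(x,x')=\xi_{\kappa(x)}(x')+\xi_{\kappa(x')}(x)\pmod 2.$$
For every $x$, the variable $W(x,X)$ is a fair bit.

For $n\ge4$, choose an integer $p\in[1/D_n,1/D_n+2]$ with the same parity as $n$. Then $p\le n$. For $n<4$ take $p=n$. Let $\bigoplus_n$ be the average of the $p$ central order statistics. This function is $1$-Lipschitz. Its bounded differences are at most $1/p$, because raising one entry lowers no order statistic and raises their sum by at most $1$.

Let $N_i=\sum_{j\ne i}w_{ij}$. Node $i$ outputs $\frac12+(N_i-n/2)/p$, clipped to $[0,1]$. By symmetry, the expectation of this output given $X_i$ is $\frac12$.

We have $\mathbb P(\kappa(X)=r)=1/(r(r+1))$. So with probability tending to $1$, every integer $1\le r\le n^{1/3}$ occurs as $\kappa(X_i)$ for some node $i$. Let $A$ contain the first such node for each $r$. Condition on all the values $\kappa(X_j)$ and on the digits of the nodes in $A$. The weights $w_{ij}$ with $i\in A$ and $j\notin A$ are then independent fair bits.

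The sums $\sum_{j\notin A}w_{ij}$, for $i\in A$, are thus $\lfloor n^{1/3}\rfloor$ independent binomial variables with $n-O(n^{1/3})$ trials. By Stirling's formula, for a small absolute $c'>0$ and large $n$, each of them exceeds $n/2+c'\sqrt{n\ln n}$ with probability at least $n^{-1/4}$. Hence at least one does so with probability tending to $1$. Since $p\le3/D_n$, the result follows. ∎
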